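# RepLAS: Bounded OPT-sufficient Subsets for Learning Recursive Answer Set Programs with Monotone Scoring Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

FastLAS learns answer set programs by first computing an *OPT-sufficient subset* of the hypothesis space, which is a subset that still contains an optimal solution. Its guarantee needs a non-recursive task and a score that is a sum of rule costs and example penalties. Its successors also exclude recursion. This paper gives an algorithm, *RepLAS*, that computes an OPT-sufficient subset for every finitely grounded task built from normal rules, choice rules and hard constraints. Recursion, invented predicates, multiple answer sets and negative examples are allowed, and the scoring function need only be monotone. The size of the subset is at most a product of one factor per example, times the number of rule labels that the scoring function uses. If candidate rules mention $d$ non-static ground atoms in a positive example, its factor is $O(3^d)$ without positive recursion, $O(5^d/\sqrt d)$ with linear recursion, and $O(d!/(\ln 2)^d)$ in general. For a negative example it is $2^{3^d}$. Among constructions that, like FastLAS, do not inspect the non-static part of the background and contexts, the first three factors are optimal up to constants. The last is optimal up to a factor $O(d)$ in the exponent. On the tasks of the original FastLAS, the new subset is never larger than the old one.

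## Introduction

A system for Inductive Logic Programming (ILP) (Muggleton 1991) selects rules from a hypothesis space so as to account for a set of examples. The space is often too large to write down. Law et al. (2020) addressed this problem for Answer Set Programming (ASP) with FastLAS, which extracts a subset of the space and searches only that subset. Their main result (Theorem 2, and Theorem 4 for noisy data) is that the subset is *OPT-sufficient*: it contains an optimal solution whenever the task has a solution.

That result assumes that learned predicates occur in no rule body, that each example has a single answer set, and that the score is a sum over rules and uncovered examples. Law et al. named general ASP tasks and non-decomposable scores as the next problems to solve. FastNonOPL (Law et al. 2021) has since added non-observational learning, multiple answer sets and negative examples, and IncrementalLAS (Law, Broda, and Russo 2022) has added streamed data. Recursive hypotheses and learned choice rules remain outside this family of systems (D'Asaro 2026). Recursion is hard for the method because what one rule proves then depends on which other rules are learned.

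We present *RepLAS*, an algorithm that computes an OPT-sufficient subset for any finitely grounded task with normal rules, choice rules and hard constraints. It summarises what the rest of a program could require of one rule as a *test*, and it keeps a cheapest rule for each test that needs one. We prove the following.

1. The subset is OPT-sufficient for every *monotone* scoring function (Theorem 1). This class contains the decomposable functions with noise penalties. It also contains non-decomposable ones, such as $1-F_1$ and the number of dependency cycles.
2. Its size is at most the product, over the examples, of the factors in Table 1, times the number of rule labels that the scoring function uses, which is usually one (Theorem 2). The number of candidate rules does not enter the bound.
3. On the tasks of Law et al. (2020), the subset is never larger than that of FastLAS, and it can need exponentially fewer single-rule searches (Theorem 3).
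4. The lower bounds in Table 1 hold for every construction that does not inspect the non-static part of the background and contexts (Theorem 4). Both FastLAS and RepLAS are constructions of this kind.

| Kind of example | Upper bound $W(d)$ | Lower bound |
|---|---|---|
| Positive, no positive recursion | $3^d$ | $(1-o(1))\,W(d)$ |
| Positive, linear recursion | $\sum_m\binom dm\binom{2m}{m}=\Theta(5^d/\sqrt d)$ | $(\frac12-o(1))\,W(d)$ |
| Positive, arbitrary recursion | $4\Phi_d-1=\Theta(d!/(\ln2)^d)$ | $(\frac14-o(1))\,W(d)$ |
| Negative | $2^{3^d}$ | $2^{\Omega(3^d/d)}$ |

*Table 1: The factor for one example in which candidate rules mention $d\ge1$ non-static ground atoms. $\Phi_d$ is the number of ordered partitions of a $d$-element set. For a positive example with a finite penalty, the upper bound increases by one.*

The next two sections fix the learning task and define monotone scoring functions. We then describe RepLAS and prove its guarantees, and evaluate it against FastLAS and against the lower bounds. Related work and open questions come last.

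## Background

A *program* is a finite set of normal rules $h\leftarrow body$, constraints $\leftarrow body$, and choice rules $l\{h_1;\dots;h_k\}u\leftarrow body$. A body is a set of atoms and negated atoms $\mathtt{not}\ a$. We write $heads(r)$ for the set of atoms in the head of $r$.

A set $X$ of ground atoms satisfies a ground rule if the body is false in $X$ or the head is true in $X$. The head of a constraint is never true. A choice head is true when between $l$ and $u$ of its atoms are in $X$. We use the standard description of answer sets by derivations (Fages 1994), which for choice rules follows directly from the reduct of Simons, Niemelä, and Soininen (2002):

> $X$ is an answer set of a ground program $\Pi$ iff $X\models\Pi$ and $X$ can be listed so that each atom belongs to $heads(r)$ for some $r\in\Pi$ whose body is true in $X$ and whose positive body atoms are listed earlier.

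The least model of a definite program $G$ is written $lm(G)$. We identify a set of atoms with the corresponding set of facts.

### Learning Tasks

Following Law, Russo, and Broda (2018), an example $e$ has disjoint sets of ground atoms $e^{inc}$ and $e^{exc}$, a context program $e_{ctx}$, and a penalty $e_{pen}$ that is a positive integer or $\infty$. A program $P$ *accepts* $e$ if some answer set of $P\cup e_{ctx}$ contains $e^{inc}$ and is disjoint from $e^{exc}$.

**Definition 1.** A *task* is a tuple $T=\langle B,\mathcal R,E^+,E^-\rangle$, where $B$ is a program, the *hypothesis space* $\mathcal R$ is a finite set of rules, and $E^+$ and $E^-$ are finite sets of examples. For each example $e$, the rules of $B\cup e_{ctx}\cup\mathcal R$ are grounded over a fixed finite set of terms.

- A hypothesis $H\subseteq\mathcal R$ *covers* $e\in E^+$ if $B\cup H$ accepts $e$. It covers $e\in E^-$ if $B\cup H$ does not accept $e$.
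- $H$ is a *solution* if it covers every example with infinite penalty.

The space $\mathcal R$ may be given implicitly, for instance by mode declarations. Its rules may define and use predicates that occur nowhere else, so predicate invention is included. The tasks of Law et al. (2020), which we call *OPL tasks*, are the following special case. There are no choice rules or negative examples, $\mathcal R$ is the set of normal rules generated by a mode bias, no head predicate of $\mathcal R$ occurs in any body, and each $B\cup e_{ctx}$ has exactly one answer set.

## Scoring Functions

A scoring function $\mathcal S$ gives each solution $H$ a real number $\mathcal S(H,T)$, and a solution of least score is *optimal*. A set $O\subseteq\mathcal R$ is *OPT-sufficient* if it contains an optimal solution or the task has no solution.

FastLAS supports *decomposable* functions, which are sums of non-negative rule costs. To these one may add $\mathcal S_{pen}$, the total penalty of the uncovered examples. We need only that a score does not increase when a rule is dropped or made cheaper with no loss of coverage.

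**Definition 2.** Let $c:\mathcal R\to\mathbb R_{\ge0}$ assign *costs* to rules, and let $\lambda:\mathcal R\to\Lambda$ assign *labels* from a finite set. $\mathcal S$ is *monotone* for $(c,\lambda)$ if $\mathcal S(H',T)\le\mathcal S(H,T)$ whenever $H$ is a solution, $H'$ covers every example that $H$ covers, and for some $R\in H$ either

- $H'=H\setminus\{R\}$, or
- $H'=(H\setminus\{R\})\cup\{R'\}$, where $\lambda(R')=\lambda(R)$ and $c(R')\le c(R)$.

**Example 1.** With a single label, every decomposable function is monotone, with or without $\mathcal S_{pen}$. So is any non-decreasing function of the total cost, the largest rule cost, the number of rules, and the penalties paid in each of several groups of examples. This includes the error on the worst group. It also includes $1-F_1$, when the uncovered examples of one group count as false negatives and those of another as false positives.

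Labels allow structural criteria. Law et al. (2020) suggest minimising the number of cycles in the dependency graph of $B\cup H$. Label each rule by those of its edges that lie on a cycle in the predicate dependency graph of $B\cup\mathcal R$. Exchanging rules with the same label preserves the cycles, and deleting a rule creates none. Hence this score is monotone.

## Algorithm

RepLAS first reduces each example to an *interface* between the candidate rules and everything else. It then uses *tests* over these interfaces to *select* rules one at a time, and finally *solves* the task over the selected rules. Throughout this section, $T$, $c$ and $\lambda$ are fixed.

### Interfaces

Part of an example can usually be evaluated before learning. For an example $e$, we may declare a set of predicates *static* provided that:

1. no static predicate occurs in the head of a rule of $\mathcal R$;
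2. each rule of $B\cup e_{ctx}$ with a static predicate in its head mentions only static predicates; and
3. the rules of $B\cup e_{ctx}$ that mention only static predicates have exactly one answer set.

To *evaluate* a ground rule, discard it if one of its static literals is false in that answer set, and otherwise erase its static literals. We may always declare nothing static and skip evaluation, so this step does not restrict the task.

For $R\in\mathcal R$, let $R_e$ be the set of evaluated ground instances of $R$, and put $H_e=\bigcup_{R\in H}R_e$. Let $P_e$ be the set of evaluated ground instances of the following rules: the rules of $B\cup e_{ctx}$ not used in (3), the constraints $\leftarrow\mathtt{not}\ a$ for $a\in e^{inc}$, and the constraints $\leftarrow a$ for $a\in e^{exc}$. We may also delete from these programs all normal rules whose head occurs in no body and no choice head of $P_e\cup\mathcal R_e$. By the splitting theorem (Lifschitz and Turner 1994),

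$$B\cup H\text{ accepts }e\iff P_e\cup H_e\text{ has an answer set.}$$

**Definition 3.** The *interface* $A_e$ is a fixed finite set of non-static atoms that contains every atom of $\mathcal R_e$. A set $I\subseteq A_e$ is *admissible* if $e^{inc}\cap A_e\subseteq I$ and $I\cap e^{exc}=\emptyset$.

Next, give each non-static atom an integer *level*, so that in each rule of $P_e\cup\mathcal R_e$ no positive body atom has a higher level than a head atom. A constant level always works. The best choice numbers the strongly connected components of the positive dependency graph. Interfaces and levels can both be chosen from the predicates in a mode bias, without listing $\mathcal R$.

**Definition 4.** For $h\in heads(r)$, let $rec(r,h)$ be the set of positive body atoms of $r$ with the same level as $h$. The *class* of a positive example $e$ is:

- *tight*, if $rec(r,h)$ is empty for all rules $r$ of $P_e\cup\mathcal R_e$ and all $h\in heads(r)$;
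- *linear*, if it is not tight and each such set has at most one element;
- *general*, otherwise.

For $\Pi\subseteq P_e\cup\mathcal R_e$ and a set of atoms $X$, define the definite program

$$\Pi[X]=\{\,h\leftarrow rec(r,h)\mid r\in\Pi,\ body(r)\text{ is true in }X,\ h\in heads(r)\cap X\,\}.$$

This program mentions only atoms of $X$.

**Proposition 1.** *$X$ is an answer set of $\Pi$ iff $X\models\Pi$ and $lm(\Pi[X])=X$.*

*Proof.* The listing of an answer set $X$ derives all of $X$ from $\Pi[X]$. Conversely, list $X$ in an order of derivation from $\Pi[X]$, and then sort it by level, keeping the order within each level. Suppose $h$ was derived by $h\leftarrow rec(r,h)$. The atoms of $rec(r,h)$ still precede $h$. The other positive body atoms of $r$ are in $X$ and have lower level, so they precede $h$ too. ∎

If $I=X\cap A_e$, then $R_e[X]=R_e[I]$, and $X\models R_e$ iff $I\models R_e$. We use these two facts without further comment.

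### Tests

A test for a positive example specifies which interface atoms are true and what the rest of the program contributes to deriving them. A test for a negative example specifies derivations that must fail. Let $\varepsilon$ be a dummy rule with $\varepsilon_e=\emptyset$ for every $e$. Adding $\varepsilon$ to a hypothesis means adding nothing.

**Definition 5.** Let $R\in\mathcal R\cup\{\varepsilon\}$.

- A *test* for $e\in E^+$ is a pair $\langle I,Q\rangle$, where $I$ is admissible and $Q$ is a definite program over $I$ with at most one rule for each head. The bodies in $Q$ must be empty if $e$ is tight, and must have at most one atom if $e$ is linear. $R$ *passes* the test if $I\models R_e$ and $lm(Q\cup R_e[I])=I$. If $e_{pen}$ is finite, there is one further test $\top$, which every rule passes.
- A *test* for $e\in E^-$ is a set $D$ of pairs $(C,I)$ with $C\subseteq I\subseteq A_e$. $R$ *blocks* $(C,I)$ if $I\not\models R_e$, or if $C\ne I$ and $C$ is closed under $R_e[I]$. $R$ *passes* $D$ if it blocks every pair in $D$.

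A test $\tau$ for $T$ consists of a test $\tau_e$ for each example $e$. A rule passes $\tau$ if it passes every $\tau_e$.

**Example 2.** Let $B=\emptyset$, and take one positive example with inclusions $\{p,q\}$, no exclusions, context $\{r.\ s.\}$ and infinite penalty. Let $\mathcal R$ consist of

$$p\leftarrow q,\qquad q\leftarrow p,\qquad p\leftarrow r,s,\qquad q\leftarrow r,s,\qquad p\leftarrow q,r.$$

Every body is true in the intended answer set $\{p,q,r,s\}$. Judged by truth alone, the two shortest rules would seem to be enough, but they contain no solution. Tests detect this. With $r,s$ static and $I=\{p,q\}$, the rule $p\leftarrow r,s$ passes $\langle I,\{q\leftarrow p\}\rangle$, and both short rules fail it.

**Proposition 2.** *Let $H$ be a solution and $R\in H$. Then $R$ passes a test $\tau$ with the following property: if $R'\in\mathcal R\cup\{\varepsilon\}$ passes $\tau$, then $(H\setminus\{R\})\cup\{R'\}$ covers every example that $H$ covers.*

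*Proof.* An uncovered example has finite penalty. Give it the test $\top$ if it is positive and the test $\emptyset$ if it is negative. For a covered example $e$, let $P=P_e\cup(H\setminus\{R\})_e$.

*Positive examples.* Let $X$ be an answer set of $P\cup R_e$, and put $I=X\cap A_e$. The constraints in $P_e$ make $I$ admissible. By Proposition 1, we can list $X$ and assign to each atom a rule of $P[X]\cup R_e[I]$ that derives it from earlier atoms. Call an atom *external* if its assigned rule is in $P[X]$. Every atom of $X\setminus A_e$ is external.

For each external atom $a$, define $U(a)$ by induction along the list. Start with the body of the rule assigned to $a$, and replace each atom $b\notin A_e$ by the atoms of $U(b)$. By induction:

- $U(a)$ consists of atoms of $I$ listed before $a$;
- $a\in lm(P[X]\cup U(a))$; and
- $U(a)$ is empty if $e$ is tight, and has at most one element if $e$ is linear.

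Hence $\tau_e=\langle I,Q\rangle$, with $Q=\{a\leftarrow U(a)\mid a\in I\text{ external}\}$, is a test. Each atom of $I$ follows from earlier atoms of $I$ by a rule of $Q$ or of $R_e[I]$, so $R$ passes it.

Suppose $R'$ passes it too. Then $X\models P\cup R'_e$. The set $Y=lm(P[X]\cup R'_e[I])$ is closed under $Q$ and under $R'_e[I]$, so $I\subseteq Y$. All heads of $R_e[I]$ are in $I$, so $Y$ is also closed under $P[X]\cup R_e[I]$. This gives $Y=X$. By Proposition 1, $X$ is an answer set of $P\cup R'_e$.

*Negative examples.* Here $P\cup R_e$ has no answer set. Let $\tau_e$ be the set of all pairs that $R$ blocks. Suppose that $R'$ passes $\tau_e$ and that $P\cup R'_e$ has an answer set $X$. Put $I=X\cap A_e$.

Since $I\models R'_e$, the rule $R'$ does not block $(I,I)$. Therefore $R$ does not block it either, and so $X\models P\cup R_e$. By Proposition 1, $Y=lm(P[X]\cup R_e[I])$ is a proper subset of $X$.

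The set $C=Y\cap A_e$ is closed under $R_e[I]$. It is also closed under $R'_e[I]$. This is trivial if $C=I$. If $C\neq I$, then $R$ blocks $(C,I)$, hence so does $R'$, and we know that $I\models R'_e$. Thus $Y$ is closed under $P[X]\cup R'_e[I]$. The least model of this program is $X$, which is a contradiction. ∎

### Selection

RepLAS builds a set $O_\ell$ for each label $\ell$. A pair $(R,\tau)$ is *open* for $O_\ell$ if $R\in\mathcal R$ has label $\ell$ and passes $\tau$, while no member of $O_\ell\cup\{\varepsilon\}$ passes $\tau$.

To break ties, we use the *demand* $dem(\tau)$ of a test. For each $e\in E^+$ with $\tau_e=\langle I,Q\rangle$, this set contains $e$ and all pairs $(e,a)$ such that $a\in I$ is not a head of $Q$. The tie-break matters only for Theorem 3.

**Algorithm 1** $select(T,c,\lambda)$

```
for each label ℓ do
    O_ℓ = ∅
    while some pair is open for O_ℓ do
        choose an open pair (R, τ) with least c(R),
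            and among these with greatest |dem(τ)|
        O_ℓ = O_ℓ ∪ {R}
    end while
end for
return O = the union of the sets O_ℓ
```

A selected rule is never in an open pair again. The algorithm therefore terminates, after exactly $|O|+|\Lambda|$ searches for an open pair.

**Example 3.** In Example 2, take length as the cost and use one label. Algorithm 1 first selects $p\leftarrow q$ and $q\leftarrow p$. It then selects $p\leftarrow r,s$ and $q\leftarrow r,s$. It never selects $p\leftarrow q,r$, which passes the same tests as $p\leftarrow q$.

**Theorem 1.** *For every task $T$, the set $O$ returned by Algorithm 1 is OPT-sufficient for every scoring function that is monotone for $(c,\lambda)$.*

*Proof.* Suppose $T$ has a solution. Among the optimal solutions, choose $H$ with the fewest rules outside $O$. Assume that there is a rule $R\in H\setminus O$, and take $\tau$ from Proposition 2.

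If $\varepsilon$ passes $\tau$, put $R'=\varepsilon$. Otherwise some member of $O_{\lambda(R)}$ passes $\tau$, because $(R,\tau)$ is not open when the loop ends. Let $R'$ be the first such rule selected. The pair $(R,\tau)$ was open when $R'$ was selected, so $c(R')\le c(R)$.

In both cases $(H\setminus\{R\})\cup\{R'\}$ covers every example that $H$ covers. It is therefore a solution, and it is optimal by monotonicity. It has fewer rules outside $O$ than $H$ has, which is a contradiction. ∎

### Size of the Subset

Theorem 1 is useful only together with a bound on $|O|$, since $\mathcal R$ itself is OPT-sufficient. Keeping one rule from each equivalence class would not give the bounds for positive examples in Table 1. With linear recursion alone, the sets of rules $a\leftarrow b$ leading from one half of a $d$-atom interface to the other form $2^{\lfloor d^2/4\rfloor}$ inequivalent programs.

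Let $\Phi_m$ be the number of ordered partitions of an $m$-element set, with $\Phi_0=1$. For a positive example $e$, put $g_e(0)=1$, and for $m\ge1$ put

$$g_e(m)=\begin{cases}2^m&\text{if $e$ is tight,}\\[2pt] \binom{2m}{m}&\text{if $e$ is linear,}\\[2pt] 2\Phi_m&\text{if $e$ is general.}\end{cases}$$

**Definition 6.** The *width* of a positive example is
$$w_e=\delta_e+\sum_{I\text{ admissible}}g_e(|I|),$$
where $\delta_e=1$ if $e_{pen}$ is finite and $\delta_e=0$ otherwise. The width of a negative example is $w_e=2^{3^{|A_e|}}$.

The general case uses the following record of how two programs take turns in a derivation.

**Definition 7.** A *schedule* of $I$ is an ordered partition of $I$ into non-empty blocks, coloured alternately red and blue. Either colour may come first.

A set of size $m\ge1$ has $2\Phi_m$ schedules, and the empty set has one.

**Proposition 3.** *For each example $e$ there are vectors $u_e(R)$ and $v_e(\tau_e)$ in $\mathbb R^{w_e}$, defined for all rules and all tests, such that $R$ passes $\tau_e$ iff $u_e(R)\cdot v_e(\tau_e)\neq0$.*

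*Proof.* Suppose first that $e$ is negative. There are $3^{|A_e|}$ pairs $(C,I)$, and we index coordinates by sets of pairs. Let $u_e(R)$ be the unit vector at the set of pairs that $R$ blocks. Let $v_e(D)$ be the indicator vector of the supersets of $D$. These vectors have the required property.

Now let $e$ be positive. If $\delta_e=1$, reserve one coordinate on which every $u_e(R)$ is $1$, and let $v_e(\top)$ be its unit vector. Reserve a further group of $g_e(|I|)$ coordinates for each admissible $I$. The vector $v_e(\langle I,Q\rangle)$ is zero outside the group of $I$. The vector $u_e(R)$ is zero on that group if $I\not\models R_e$.

It remains to define the entries in the group of $I$, from $G=R_e[I]$ and from $Q$ separately, so that their inner product is non-zero iff $lm(G\cup Q)=I$. If $I=\emptyset$, take both entries to be $1$. Otherwise let $m=|I|$.

*Tight examples.* Both $G$ and $Q$ are sets of facts. Use one coordinate for each $J\subseteq I$. The entry for $G$ indicates whether $J\subseteq G$, and the entry for $Q$ indicates whether $I\setminus J\subseteq Q$. The inner product is positive iff $G\cup Q=I$.

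*Linear examples.* View $G$ as a digraph on $I$ and an extra root. A fact $a$ gives an arc from the root to $a$, and a rule $a\leftarrow b$ with $b\neq a$ gives an arc from $b$ to $a$. Let $L_G$ be the $I\times I$ matrix whose $(a,a)$ entry is the in-degree of $a$, and whose $(a,b)$ entry for $b\ne a$ is minus the number of arcs from $b$ to $a$. Define $L_Q$ in the same way.

Then $L_G+L_Q$ is the corresponding matrix of the multigraph containing both sets of arcs. By the directed matrix-tree theorem (Tutte 1948), its determinant is the number of spanning trees of this multigraph directed away from the root. This number is non-zero iff every atom is reachable from the root, that is, iff $lm(G\cup Q)=I$. Expanding the determinant of a sum gives

$$\det(L_G+L_Q)=\sum_{\substack{U,V\subseteq I\\|U|=|V|}}\pm\det (L_G)_{U,V}\;\det (L_Q)_{I\setminus U,\,I\setminus V},$$

where each sign depends only on $U$ and $V$. This is an inner product with $\sum_j\binom mj^2=\binom{2m}m$ coordinates.

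*General examples.* Use one coordinate for each schedule of $I$. Say that a definite program *derives* a block if the block lies in the least model of that program together with all earlier blocks. The entry for $G$ indicates whether $G$ derives every red block. The entry for $Q$ indicates whether $Q$ derives every blue block.

If both entries are $1$ for some schedule, then $lm(G\cup Q)=I$ by induction on the blocks. Conversely, suppose that $lm(G\cup Q)=I$, and list $I$ in an order of derivation. Colour an atom red if the rule deriving it is in $G$, and blue otherwise. The maximal runs of one colour form a schedule at which both entries are $1$. No entry is negative, so the inner product is positive. ∎

**Theorem 2.** *For every task $T$, the set returned by Algorithm 1 satisfies*
$$|O|\le|\Lambda|\prod_{e\in E^+\cup E^-}w_e.$$

*Proof.* Put $u(R)=\bigotimes_e u_e(R)$ and $v(\tau)=\bigotimes_e v_e(\tau_e)$. Their inner product is $\prod_e u_e(R)\cdot v_e(\tau_e)$, which is non-zero iff $R$ passes $\tau$.

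Let $(R_1,\tau_1),\dots,(R_t,\tau_t)$ be the pairs chosen for one label, in order. Each pair was open when it was chosen. Hence $u(R_j)\cdot v(\tau_j)\ne0$, and $u(R_i)\cdot v(\tau_j)=0$ for $i<j$. The matrix of these inner products is triangular with non-zero diagonal. So $u(R_1),\dots,u(R_t)$ are linearly independent in a space of dimension $\prod_e w_e$. ∎

The vectors occur only in the analysis, and the algorithm never computes them.

Summing $g_e(|I|)$ over all subsets of a $d$-atom interface gives the values $W(d)$ in Table 1. For linear examples, the estimate follows from $\binom{2m}m=\Theta(4^m/\sqrt{m+1})$. For general examples, the recurrence $\Phi_d=\sum_{m<d}\binom dm\Phi_m$ gives the sum $4\Phi_d-1$, and $\Phi_d\sim d!/(2(\ln2)^{d+1})$ (Flajolet and Sedgewick 2009).

Observed atoms reduce the width. If every interface atom is an inclusion or an exclusion, only one set is admissible, and $w_e=\delta_e+g_e(|e^{inc}\cap A_e|)$.

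### Searching and Solving

Each search in Algorithm 1 is for a single rule and a test. The next result shows that this is an NP optimisation problem, even when there are negative examples.

**Proposition 4.** *Suppose that the interfaces, levels and classes are given explicitly, and that rules have descriptions of polynomial length. Suppose also that membership in $\mathcal R$, labels, integer costs and the programs $R_e$ are computable in polynomial time. Given $T$, $\ell$, $O_\ell$, $x$ and $y$, it is in NP to decide whether some open pair has cost at most $x$ and demand of size at least $y$.*

*Proof.* A test for a positive example has polynomial size. In the tests for negative examples, it is enough to retain, for each member of $O_\ell\cup\{\varepsilon\}$ that fails one of them, a single pair that it does not block. The resulting pair $(R,\tau)$ is still open and has the same demand. So we can guess a pair $(R,\tau)$ of polynomial size. Checking it needs only satisfaction, closure and least models of ground programs, all of which take polynomial time. ∎

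Under these assumptions, binary search implements each step with polynomially many NP queries, without listing $\mathcal R$. The last stage optimises $\mathcal S$ over the subsets of $O$. By Theorem 1, any exact method for this stage returns an optimal solution of $T$ whenever one exists.

## Evaluation

Our evaluation is mathematical, and we report no experiments. We ask whether the added generality enlarges the subset on OPL tasks, and whether a different construction could improve Theorem 2.

### Comparison with FastLAS

For an OPL task, declare static every predicate that is not a head predicate of $\mathcal R$, and make the optional deletions. Let $A_e$ be the set of non-static atoms in $e^{inc}\cup e^{exc}$. Each $R_e$ is then a set of facts, namely the atoms that $R$ *proves* in $e$. Every example is tight and has one admissible set. Say that $R$ *violates* $e$ if it proves an exclusion of $e$.

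We recall the FastLAS construction (Law et al. 2020, Definitions 5–7, Proposition 1 and Algorithm 1). A *subrule* is obtained by deleting body literals.

- For each inclusion of each example, $\mathcal C(T)$ contains the maximal rules that prove it. A rule proves that inclusion iff it is a subrule of one of these.
- Write $\Gamma(R)$ for the set of members of $\mathcal C(T)$ that have $R$ as a subrule. $\mathcal G(T)$ consists of the maximal rules for each non-empty value of $\Gamma$.
- For each rule in $\mathcal G(T)$, FastLAS repeatedly selects a cheapest *eligible* subrule until none is left. A subrule is eligible if it violates no example of infinite penalty, and its set of violated examples does not include that of a subrule selected earlier in this loop.

Let $O_{FL}$ be the set of all selected subrules.

**Theorem 3.** *Let $T$ be an OPL task with the interfaces above. Use one label, and let $c$ be the rule cost of a decomposable scoring function. Then $|O|\le|O_{FL}|$, however the two algorithms break their remaining ties. Moreover, there are OPL tasks with $n$ examples on which FastLAS runs $2^n-1$ optimisation loops and Algorithm 1 makes two searches.*

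*Proof.* Let $\beta(R)$ contain each example $e$ that $R$ does not violate, together with the pairs $(e,a)$ for the inclusions $a$ that $R$ proves in such an example. Then $R$ passes $\tau$ iff $dem(\tau)\subseteq\beta(R)$. If $R$ violates no example of infinite penalty, some test has demand exactly $\beta(R)$.

Let Algorithm 1 choose $(R,\tau)$. Then $R$ violates no example of infinite penalty. It also proves some inclusion, since otherwise $\varepsilon$ would pass $\tau$. Hence $R$ is a subrule of some $R^*\in\mathcal G(T)$ with $\Gamma(R^*)=\Gamma(R)$.

In the FastLAS loop for $R^*$, the rule $R$ is eligible at the start and ineligible at the end. Let $F\in O_{FL}$ be the subrule whose selection makes it ineligible. Then $c(F)\le c(R)$, and $F$ violates only examples that $R$ violates. Also $\Gamma(F)\supseteq\Gamma(R^*)=\Gamma(R)$, so $F$ proves every inclusion that $R$ proves. Thus $\beta(R)\subseteq\beta(F)$.

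It follows that $F$, paired with a test of demand $\beta(F)$, was open when $(R,\tau)$ was chosen. The choice rule of Algorithm 1 then gives $c(F)=c(R)$ and $|\beta(F)|\le|dem(\tau)|\le|\beta(R)|$. Hence $\beta(F)=\beta(R)$. Distinct members of $O$ have distinct values of $\beta$, because the later one passes a test that the earlier one fails. So the map $R\mapsto F$ is injective.

For the last claim, take head $p$, body atoms $b_1,\dots,b_n$, empty background and length as the cost. Example $i$ has inclusion $p$, no exclusions, infinite penalty and context $\{b_j\mid j\ne i\}$. Then $\mathcal G(T)$ contains one rule for each proper subset of the body atoms. The first search of Algorithm 1 selects the fact $p$. This passes every test, so the second search finds nothing. ∎

Theorem 3 counts searches and does not compare running times. A RepLAS search ranges over all of $\mathcal R$, whereas a FastLAS search ranges over the subrules of one rule.

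### Lower Bounds

An optimal solution is itself an OPT-sufficient subset. A meaningful lower bound must therefore limit what the construction can see.

**Definition 8.** The *profile* of a task consists of $\mathcal R$, $c$, $\lambda$ and the following data for each example $e$: its sign, whether its penalty is finite, its class if it is positive, its interface with the levels and admissible sets, and the programs $R_e$.

The profile omits $P_e$. Algorithm 1 uses only the profile, so its output is OPT-sufficient for all tasks with that profile. The construction of $O_{FL}$ also uses only the profile.

**Theorem 4.** *For each row of Table 1 there is a function $t(d)$, with the growth shown in the lower-bound column, for which the following holds. For all $n\ge1$ and $d\ge4$, there is a family of tasks with a common profile, each having $n$ examples of that kind with interfaces of size $d$, such that any set that is OPT-sufficient for the whole family has at least $t(d)^n$ rules. The hypothesis space is an explicit set of normal rules, all penalties are infinite, there is one label, and the score is the total number of literals.*

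*Proof.* Let $A=\{p(1),\dots,p(d)\}$, ordered by argument, and give all atoms the same level. In the three positive cases, call a ground program *good* if it has an answer set. In the negative case, call it good if it has none. We first construct ground programs $G_1,Q_1,\dots,G_t,Q_t$ such that, for every $j$,

$$G_j\cup Q_j\text{ is good},\qquad Q_j\text{ is not good},\qquad G_i\cup Q_j\text{ is not good for }i<j.\tag{$*$}$$

For $I\subsetneq A$, let $N_I=\{\mathtt{not}\ a\mid a\in A\setminus I\}$. Let $Z_I$ consist of the constraints $\leftarrow\mathtt{not}\ a$ for $a\in I$ and $\leftarrow a$ for $a\in A\setminus I$.

*The positive cases.* We use indices $\sigma$ of the following kinds. Each determines a set $I\subsetneq A$, a non-empty set $J\subseteq I$ of red atoms, and a set $pre(x)$ for every $x\in I$. The atoms of $I\setminus J$ are blue.

- **Tight.** An index is a pair $(I,J)$, and every $pre(x)$ is empty.
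- **General.** An index is a schedule of $I$ that begins with a blue block and has a red block. The set $pre(x)$ contains all atoms of the other colour in blocks before that of $x$.
- **Linear.** An index is such a schedule that is also *sorted*: of two atoms with the same colour, the smaller is never in a later block. The set $pre(x)$ contains only the largest atom of the other colour in an earlier block, and is empty if there is none.

Define

$$G_\sigma=\{a\leftarrow pre(a),N_I\mid a\in J\},\qquad Q_\sigma=\{b\leftarrow pre(b)\mid b\in I\setminus J\}\cup Z_I.$$

Then $I$ is an answer set of $G_\sigma\cup Q_\sigma$. The program $Q_\sigma$ alone has none, because it requires the atoms of $J$ and has no rules for them.

Suppose that $G_\sigma\cup Q_\rho$ has an answer set. It must be $I_\rho$. The non-empty set $J_\rho$ can be derived only by $G_\sigma$, so $J_\rho\subseteq J_\sigma$ and $N_{I_\sigma}$ is true in $I_\rho$. The latter means that $I_\rho\subseteq I_\sigma$. In the tight case, sorting the indices lexicographically by $(|I|,|J|)$ now gives $(*)$.

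In the other two cases, suppose also that $\sigma$ and $\rho$ have the same $I$ and $J$. Let $K(\sigma)$ be the set of pairs $(b,a)$ such that $b$ is blue, $a$ is red, and $b$ precedes $a$ in $\sigma$. We claim that $K(\sigma)\subseteq K(\rho)$.

If not, some blue $b$ precedes some red $a$ in $\sigma$ and follows it in $\rho$. In the general case, put $U=\{a,b\}$. In the linear case, let $U$ consist of the red atoms that are at least $a$ and the blue atoms that are at least $b$. In both cases, each red atom of $U$ follows $b$ in $\sigma$, and each blue atom of $U$ follows $a$ in $\rho$. So the only rule for each atom of $U$ has a positive body atom in $U$. No atom of $U$ can then be derived first. As $U\subseteq I$, this is a contradiction, and the claim follows.

Given $I$ and $J$, the set $K(\sigma)$ determines $\sigma$. It orders every pair of atoms with different colours, and two atoms of one colour share a block iff no atom of the other colour lies between them. Hence the inclusion is strict when $\sigma\ne\rho$. Sorting the indices lexicographically by $(|I|,|J|,-|K|)$ gives $(*)$.

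We now count the indices for a set $I$ of size $m\ge1$. There are $2^m-1$ in the tight case and $\Phi_m-1$ in the general case. A sorted schedule is a choice of $J$ together with an interleaving of the two sorted colour classes. So there are $\sum_j\binom mj^2=\binom{2m}m$ sorted schedules. Half of them begin with blue, and one of those has no red block, which leaves $\frac12\binom{2m}m-1$ indices in the linear case. Summing over the non-empty proper subsets $I$ gives

$$t=\begin{cases}3^d-2^{d+1}+1&\text{(tight),}\\[2pt] \frac12\sum_{m=1}^{d-1}\binom dm\binom{2m}m-2^d+2&\text{(linear),}\\[2pt] \Phi_d-2^d+1&\text{(general).}\end{cases}$$

These have the growth shown in Table 1. In the linear case, the omitted term $m=d$ is at most $4^d$.

*The negative case.* Let $m=\lfloor2d/3\rfloor$ and $s=\lfloor d/3\rfloor$, so that $1\le s<m<d$. Fix a set $I_0\subset A$ of size $m$ and an atom $a_0\in A\setminus I_0$. Let $\mathcal P$ be the set of pairs $(C,I)$ with $C\subset I\subset A$, $|C|=s$, $|I|=m$ and $I\ne I_0$. By Stirling's formula, $|\mathcal P|=\big(\binom dm-1\big)\binom ms=\Theta(3^d/d)$. For $D\subseteq\mathcal P$, put

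$$G_D=\{a_0\leftarrow I_0,N_{I_0}\}\cup\{a\leftarrow C,N_I\mid (C,I)\in\mathcal P\setminus D,\ a\in I\setminus C\}.$$

The program $Q_D$ has a fresh atom $z_{C,I}$ for each $(C,I)\in D\cup\{(I_0,I_0)\}$, and a choice rule selecting exactly one of these atoms. For each such pair, it also has the rules $a\leftarrow z_{C,I}$ for $a\in C$, and the constraints $Z_I$ with $z_{C,I}$ added to their bodies.

On its own, $Q_D$ has the answer set $I_0\cup\{z_{I_0,I_0}\}$, so it is not good. Now consider $G_{D'}\cup Q_D$. The first rule of $G_{D'}$ excludes the choice of $z_{I_0,I_0}$. For $(C,I)\in D$, choosing $z_{C,I}$ leaves only the candidate $I\cup\{z_{C,I}\}$.

Among sets $I'$ of size $m$, the literals $N_{I'}$ hold in this candidate only for $I'=I$. Hence the candidate is a model. Once $C$ is derived, a rule for $(C',I)$ can fire only if $C'\subseteq C$, that is, only if $C'=C$. So the candidate is an answer set iff $(C,I)\notin D'$. Therefore $G_{D'}\cup Q_D$ is good iff $D\subseteq D'$. Sorting the sets $D$ by size gives $(*)$ with $t=2^{|\mathcal P|}$.

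*From programs to tasks.* Let $k=0$ in the tight case, $k=1$ in the linear case, and $k=d$ otherwise. Every rule of every $G_j$ has between $1$ and $d$ negative body literals. It has no positive body atoms if $k=0$, and between $1$ and $k$ of them otherwise.

For each tuple $x\in\{1,\dots,t\}^n$, also used as a constant, let $R^x$ be the rule

$$\begin{aligned}p(V)\leftarrow{}&sel(x,V,Y_1,\dots,Y_k,Y'_1,\dots,Y'_d),\ p(Y_1),\dots,p(Y_k),\\&\mathtt{not}\ p(Y'_1),\dots,\mathtt{not}\ p(Y'_d),\ pad(1),\dots,pad\big(nt+\textstyle\sum_i x_i\big).\end{aligned}$$

Let $\mathcal R$ consist of these rules, and let $B=\{pad(1),\dots,pad(2nt)\}$. The predicates $sel$ and $pad$ are static.

For $y\in\{1,\dots,t\}^n$, the task $T_y$ has examples $e_1,\dots,e_n$ with infinite penalties and no inclusions or exclusions. The context of $e_i$ contains $Q_{y_i}$. For each $x$ and each rule of $G_{x_i}$, it also contains a $sel$ fact listing $x$ and the arguments of that rule's head, positive body and negative body. Arguments are repeated where necessary to fill the positions.

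Thus $(R^x)_{e_i}=G_{x_i}$, and we take $A$ as every interface. Positive examples have the intended class. In the general case this uses $d\ge4$, which provides a rule with two positive body atoms. The profile does not depend on $y$.

By $(*)$, the empty hypothesis does not solve $T_y$, whereas $\{R^y\}$ does. Also by $(*)$, $\{R^x\}$ solves $T_y$ only if $x_i\ge y_i$ for all $i$, and then $R^x$ is longer than $R^y$ unless $x=y$. The padding makes any two rules together longer than any single rule. Hence $\{R^y\}$ is the unique optimal solution of $T_y$. A set that is OPT-sufficient for every $T_y$ therefore contains all $t^n$ rules. ∎

## Related Work

OPT-sufficient subsets, and the plan of obtaining them by optimising one rule at a time, are due to Law et al. (2020). The closest later work is FastNonOPL (Law et al. 2021), which uses abduction to translate a non-observational example into observational *possibilities*. Tests have a similar purpose. They also record dependencies between atoms, which is what allows a rule to be exchanged inside a recursive program. FastNonOPL does inspect the non-static background, so Theorem 4 does not constrain methods of its type. IncrementalLAS (Law, Broda, and Russo 2022) maintains a subset as examples arrive, a problem that we do not address.

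ILASP (Law, Russo, and Broda 2018) learns recursive programs, but it begins by generating the whole hypothesis space. Borelli and Dovier (2026) encode learning tasks in a single disjunctive program. Methods of this kind are candidates for the last stage of RepLAS, for the tasks and scores that they support. Cropper and Hocquette (2023) prune hypothesis spaces using properties discovered in the background knowledge. Tiwari et al. (2026) count the distinct deductive closures of particular recursive Horn templates. We know of no earlier bounds like those in Table 1 for OPT-sufficient subsets.

The proof of Theorem 2 adapts *representative families* from parameterised algorithms (Marx 2009; Fomin et al. 2016). Bodlaender et al. (2015) used rank bounds and the matrix-tree theorem to avoid factorial growth in connectivity problems, and our treatment of linear recursion follows that idea. The triangular-matrix argument is the one behind the skew set-pair inequality (Frankl 1982). What we add is the reduction of rule replacement in ASP learning to this setting, the resulting widths, and the lower bounds.

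Several ingredients come from the theory of ASP. Tests for positive examples rest on well-supportedness (Fages 1994). Blocked pairs are a variant of the SE-models that characterise strong equivalence (Turner 2003), and our upper bound for negative examples simply counts sets of such pairs. Hecher (2022) showed, assuming the Exponential Time Hypothesis, that positive recursion makes the time needed to solve normal programs slightly superexponential in their treewidth. Table 1 shows a related gap for subset sizes, and shows that linear recursion stays on the single-exponential side of it.

## Conclusion and Future Work

The OPT-sufficiency guarantee of FastLAS extends to all finitely grounded tasks with normal rules, choice rules and hard constraints, under any monotone scoring function. The size of the subset is bounded in terms of the interfaces of the examples and the number of labels. For positive examples and one label, the bound is optimal up to a constant factor per example among constructions that use only the profile.

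The bounds are exponential in the number of examples, and Theorem 4 shows that such constructions cannot avoid this in the worst case. An implementation is needed to find out how large the subsets are on real data. On the theoretical side, a factor of order $d$ remains in the exponent for negative examples. Weak constraints and ordering examples would need tests that also preserve preferences between answer sets.
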